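# Tight bounds for min-sum separation of the hole-bucket inequalities for the discrete lot-sizing and scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hole-bucket inequalities of van Hoesel and Kolen are shown to be separable by one shortest path computation in $O(TD^2)$ time. Here $T$ is the number of periods and $D\le T$ is the total demand. The original algorithm takes $O(T^5)$ time. A matching lower bound is proved for min-sum programs, which are dynamic programs built from affine functions by minima and positive linear combinations. For $12\le D\le T/3$ there is an instance on which such a program needs size $\Omega(TD^2)$, even if it may use any other valid inequalities as well. For the whole convex hull, min-sum programs need size $2^{\Omega(T/\log T)}$ in the worst case.

*Key words:* Discrete Lot-sizing and Scheduling, Separation, Dynamic Programming, Lower Bounds.

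*AMS Subject classification:* 90B30, 90C57, 68Q17.

## 1 Introduction

In short-term production planning, a machine often either runs at full capacity for a period or stands idle, and each new run incurs a start-up cost. This situation is modelled by the Discrete Lot-sizing and Scheduling Problem (DLSP); see Fleischmann [4]. A cutting-plane algorithm for the multi-item problem solves a single-item separation problem for every item in every round. The usefulness of a class of inequalities therefore depends on the cost of separating it.

Van Hoesel and Kolen [8] introduced the hole-bucket inequalities for the single-item DLSP. They separated the facet-defining ones by a shortest path computation in a network with $O(T^5)$ arcs. We know of no published improvement of this bound. In [9] they gave a polynomial-size linear description of DLSP with additional variables. Further polyhedral results are due to van Eijl [2], to van Eijl and van Hoesel [3] and, for a model with set-up costs, to Magnanti and Vachani [11].

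Lower bounds for dynamic programs that use only minima and sums go back at least to Jerrum and Snir [10]. In a separation network, however, arc lengths are arbitrary affine functions, and their terms may cancel. This stronger model is essentially that of input-convex maxout networks. Hertrich and Loho [6] bound its size from below by extension complexity, and Hertrich and Stargalla [7] prove exponential bounds for it by decomposition arguments. Valerdi [16], in a result credited to Santos, bounds its depth by means of pairwise adjacent vertices. Our counting lemma builds on the idea behind that result, the rigidity of triangles under Minkowski decomposition (see also Shephard [13]). It bounds size instead of depth, and it does not require adjacency.

This paper determines how far the separation method of [8] can be improved. Section 2 contains the definitions and the counting lemma. In section 3 a most violated hole-bucket inequality is found in $O(TD^2)$ time. In section 4 we show that this order is optimal among min-sum programs for $12\le D\le T/3$, and that enlarging the class of inequalities cannot reduce it. Thus the best exponent of $T$ in this model is exactly 3. Extension complexity cannot give this bound for all larger classes, since the usual recursion for DLSP describes the convex hull itself by an extended formulation of size $O(TD)$. In section 5 we show that no min-sum program of polynomial size separates over the convex hull. Section 6 discusses the limits of these results.

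## 2 Preliminaries

### 2.1 DLSP and the hole-bucket inequalities

There are $T$ periods with demands $d_t\in\{0,1\}$. We write $d_{1,t}=d_1+\dots+d_t$ and assume $D=d_{1,T}\ge1$. The variable $x_t$ indicates production in period $t$, and $y_t$ indicates a start-up. With $x_0=0$, a *feasible solution* is a vector $(x,y)\in\{0,1\}^{2T}$ satisfying

$$x_1+\dots+x_t\ge d_{1,t},\qquad x_t\le x_{t-1}+y_t\qquad(1\le t\le T).\tag{1}$$

The convex hull of the feasible solutions is denoted by $P$. The *linear relaxation* is given by (1) and the bounds $0\le x_t,y_t\le1$, which makes $6T$ inequalities in all.

A *system* $\mathcal B$ is a family of disjoint intervals of periods, called *buckets*. The periods outside the buckets are *holes*. For a bucket $B=\{i,\dots,j\}$ let

$$w(B)=x_i+y_{i+1}+\dots+y_j .$$

A *cover* is a set of buckets such that production in these buckets and in all holes meets the demand. Let $\alpha(\mathcal B)$ be the minimum size of a cover. The *hole-bucket inequality* of $\mathcal B$ is

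$$S_{\mathcal B}(x,y):=\sum_{B\in\mathcal B}w(B)-\alpha(\mathcal B)\ \ge\ 0 .\tag{2}$$

It is valid because the buckets in which a feasible solution produces form a cover, and each of them has $w(B)\ge1$.

### 2.2 Min-sum programs

Fix the demands. A *min-sum program* is a list of functions $\varphi_1,\dots,\varphi_L$ of $(x,y)$, called *lines*. Each line is one of the following:

(a) an arbitrary affine function;

(b) a linear combination of earlier lines with positive coefficients;

(c) the minimum of some earlier lines.

The *output* is $\varphi_L$. The *size* is the total number of arguments of all minima, so lines of types (a) and (b) are free. Computing a shortest path length in an acyclic network with $m$ arcs of affine length is a min-sum program of size at most $m$.

A program is *sound* if its output is nonnegative on $P$. A sound program *separates* a class of valid inequalities if its output is negative at every point of the linear relaxation that violates a member of the class. The output may also be negative at other points outside $P$. Hence a program that separates a class also separates every subclass.

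### 2.3 A counting lemma

A *selection* $p$ picks one argument of every minimum. Replacing each minimum by the picked argument turns line $\varphi_g$ into an affine function $A^p_g\ge\varphi_g$. We write $G_p=A^p_L$. At each point, the output equals $G_p$ for some $p$. If the program is sound, then $G_p\ge0$ on $P$, and we put $F_p=\{\xi\in P: G_p(\xi)=0\}$.

**Lemma 1** *Let $Z\subseteq P$ be a nonempty finite set with barycenter $\xi$, and let $\zeta\in P$. Suppose that a sound program has negative output at $\xi+\varepsilon(\xi-\zeta)$ for all small $\varepsilon>0$. Then some $G_p$ vanishes on $Z$ and is positive at $\zeta$.*

**Proof.** There are finitely many selections, so one $G_p$ is negative at these points for arbitrarily small $\varepsilon$. Hence $G_p(\xi)\le0$. Since $G_p\ge 0$ on $P$, it vanishes on $Z$ and at $\xi$. It follows that $-\varepsilon G_p(\zeta)<0$. □

Now let $\Pi$ be a finite set indexing selections of a sound program of size $m$. For $R\subseteq\Pi$, a family $(A^q)_{q\in R}$ of affine functions is *coherent* if $A^q=A^r$ on $F_q\cap F_r$ for all $q,r\in R$.

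The idea is to measure how much of $G_p$ has been built up at a given line, by comparing $p$ with another selection that uses the line. Suppose that, for all $R\subseteq\Pi$ and $p\in R$, some members of $R\setminus\{p\}$ are designated as *witnesses of $p$ in $R$*. Suppose also that a linear functional $\lambda_{pr}$ on the affine functions is given whenever $r$ is a witness of $p$ in $\Pi$. We require the following conditions.

**(W1)** A witness of $p$ in $R$ is a witness of $p$ in every superset of $R$.

**(W2)** For a coherent family on $R$, the number $\lambda_{pr}(A^p-A^r)$ is the same for all witnesses $r$ of $p$ in $R$.

**(W3)** In every $R$, at most $K$ members have no witness in $R$.

**(W4)** $\lambda_{pr}(G_p-G_r)\ne0$ whenever $\lambda_{pr}$ is given.

**Lemma 2** *If W1–W4 hold, then $|\Pi|\le K(m+1)$.*

**Proof.** We say that $p$ *uses* the last line, all arguments of a used line of type (b), and the picked argument of a used minimum. Let $R_g$ be the set of users of line $g$.

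If $p\in R_g$, then $A^p_g=\varphi_g$ on $F_p$. For the last line this follows from $0=G_p\ge\varphi_L\ge0$. It passes from a line of type (b) to its arguments, because the coefficients are positive. It passes from a minimum $g$ to the picked argument $g'$, because $\varphi_g=A^p_g=A^p_{g'}\ge\varphi_{g'}\ge\varphi_g$. Consequently $(A^q_g)_{q\in R_g}$ is coherent.

For a minimum $g$ with argument $g'$, let $R_{gg'}$ be the set of users of $g$ that pick $g'$. There are $m$ such sets. Suppose that $|\Pi|>K(m+1)$. By W3, some $p$ has a witness in $\Pi$ and in every $R_{gg'}$ that contains it.

This $p$ has a witness in $R_g$ for every line $g$ that it uses. This follows from W1 by backward induction, since $R_L=\Pi$, and $R_{g'}$ contains $R_g$ or $R_{gg'}$ when $g'$ is used through $g$. By W2, the number $\lambda_g=\lambda_{pr}(A^p_g-A^r_g)$ does not depend on the witness $r$ in $R_g$.

We show by forward induction that $\lambda_g=0$ for every line used by $p$. For type (a) we have $A^p_g=A^r_g$. For type (b), a witness in $R_g$ is also a witness at every argument, and linearity applies. For a minimum with picked argument $g'$, a witness in $R_{gg'}$ gives $\lambda_g=\lambda_{g'}$. Thus $\lambda_L=0$, contradicting W4. □

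## 3 Separation in cubic time

**Theorem 3** *For any demands and any $(x,y)\ge0$, a system minimizing $S_{\mathcal B}(x,y)$ can be found from a shortest path in an acyclic network with $O(TD^2)$ arcs of affine length. This takes $O(TD^2)$ arithmetic operations and comparisons.*

The network of [8] counts the empty buckets of maximum size. We drop this counter, and act as if a bucket of the current maximum size were always available. Lemma 4 shows that this is safe, and Lemma 5 that nothing is lost.

The nodes are triples $(t,c,s)$. Here $t\in\{0,\dots,T\}$ is the number of periods decided, $c\in\{0,\dots,D\}$ is the capacity credited so far, and $s\in\{1,\dots,D-1\}\cup\{T\}$ bounds the bucket sizes so far. Paths start at $t=c=0$ with the smallest $s$, and end at any node with $t=T$. The following arcs leave $(t,c,s)$.

| Arc | Head | Length | Condition |
|---|---|---|---|
| hole | $(t+1,\min\{c+1,D\},s)$ | $0$ | $t<T$ |
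| bucket | $(t',c,s)$ | $w(\{t+1,\dots,t'\})$ | $t<t'\le\min\{t+s,T\}$ |
| increase | $(t,c,s')$ | $0$ | $s'$ is the next size after $s$ |
| charge | $(t,\min\{c+s,D\},s)$ | $-1$ | $c<d_{1,t}$ |

The hole arcs and bucket arcs of a path define a system. For a given system, $h(t)$ denotes the number of holes in $\{1,\dots,t\}$.

**Lemma 4** *A path with system $\mathcal B$ has at most $\alpha(\mathcal B)$ charges.*

**Proof.** Let the $i$-th charge leave $(t_i,c_i,s_i)$. Since $c_i<D$, no truncation has occurred, and

$$c_i=h(t_i)+s_1+\dots+s_{i-1}<d_{1,t_i}.$$

Every bucket that starts by $t_i$ also ends by $t_i$, and has size at most $s_i$.

Let $C_1,C_2,\dots$ be the buckets of a cover in chronological order. We claim that, for each charge $i$, the bucket $C_i$ exists and ends by $t_i$. If $i$ is the first index for which this fails, then production up to $t_i$ is $h(t_i)+\sum_{j<i}|C_j|\le c_i<d_{1,t_i}$, a contradiction. □

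**Lemma 5** *For every system $\mathcal B$ there is a path with at least $\alpha(\mathcal B)$ charges whose buckets are initial segments of those of $\mathcal B$.*

**Proof.** We use the greedy rule of [8]. For $t=1,\dots,T$, test whether $h(t)$ plus the total size of the buckets chosen so far is less than $d_{1,t}$. If so, choose a largest unchosen bucket that starts by $t$. One exists, since otherwise this total would be at least $t$. One choice suffices, since $d_t\le1$. Let $C_1,\dots,C_k$ be chosen at times $t_1<\dots<t_k$.

These buckets form a cover. Indeed, if $t$ lies in a chosen bucket, then the demand constraint for $t$ follows from that for $t-1$. Otherwise all buckets chosen by time $t$ end before $t$, and the constraint follows from the test. Hence $k\ge\alpha(\mathcal B)$.

Put $s_i=\min_{j\ge i}|C_j|$, so that $s_1\le\dots\le s_k$. Shorten each $C_i$ to its first $s_i$ periods, and let $h'$ count the holes of the new system. Call $i$ *critical* if $|C_i|=s_i$. In particular, $k$ is critical.

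Let $i$ be critical. By the greedy rule, every bucket other than $C_1,\dots,C_{i-1}$ that starts by $t_i$ had size at most $s_i$. It has therefore not been shortened. So all new buckets starting by $t_i$ have size at most $s_i$, and

$$h'(t_i)+\sum_{j<i}s_j\ \le\ h(t_i)+\sum_{j<i}|C_j|\ <\ d_{1,t_i}.\tag{3}$$

Let $t_i'$ be the last period of the new bucket containing $t_i$, or $t_i$ itself if it is a hole. Then $h'(t_i')=h'(t_i)$ and $d_{1,t_i'}\ge d_{1,t_i}$.

The path treats the critical indices $i$ in increasing order. It increases $s$ to $s_i$ and follows the new system up to $t_i'$. It then makes a charge for every index $j\le i$ after the previous critical index. These indices have $s_j=s_i$, and (3) shows that the charges are allowed.

By (3) with $i=k$, only $s_k$ can be $D$ or more. In that case the path uses $s=T$ for the last charge. Finally, the path increases $s$ to $T$ and follows the rest of the system. □

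**Proof of Theorem 3.** By Lemma 4, a path with system $\mathcal B$ has length at least $S_{\mathcal B}(x,y)$. By Lemma 5 and $(x,y)\ge0$, every $\mathcal B$ gives a path of length at most $S_{\mathcal B}(x,y)$. So the system of a shortest path is a minimizer.

There are $O(TD^2)$ nodes, and it remains to reduce the number of bucket arcs. We use the block device for sliding-window minima of van Herk [5]. With $Y_t=y_1+\dots+y_t$, a bucket arc has length $(x_{t+1}-Y_{t+1})+Y_{t'}$.

Fix $c$ and $s$, and cut the horizon into consecutive blocks of $s$ periods, the last possibly shorter. For each period $\tau$ introduce nodes $\tau^+$ and $\tau^-$. Replace the bucket arcs by the following arcs:

- arcs $\tau^+\to(\tau+1)^+$ and $\tau^-\to(\tau-1)^-$ of length zero, within each block;
- arcs of length $Y_\tau$ from $\tau^+$ and $\tau^-$ to $(\tau,c,s)$;
- for $t<T$, an arc of length $x_{t+1}-Y_{t+1}$ from $(t,c,s)$ to $(t+1)^+$;
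- an arc of the same length from $(t,c,s)$ to $\tau^-$, where $\tau=\min\{t+s,T\}$, provided that $\tau$ is in a later block than $t+1$.

The paths through the new nodes reproduce exactly the bucket arcs and their lengths. The network remains acyclic, and it has $O(T)$ arcs for each pair $(c,s)$. □

The inequality found need not define a facet. It is, however, violated at least as much as every facet-defining hole-bucket inequality.

## 4 A matching lower bound

Let $I(T,D)$ be the instance with demand in exactly the last $D$ periods. For binary $x$, its demand constraints reduce to $\sum_t x_t\ge D$.

**Theorem 6** *Let $12\le D\le T/3$. Every min-sum program that separates the facet-defining hole-bucket inequalities of $I(T,D)$ has size at least*

$$2^{-18}\left\lfloor\frac{T-D}{2D}\right\rfloor\left\lfloor\frac D{12}\right\rfloor^3-1=\Omega(TD^2).$$

We first construct a family of facets and then define witnesses for it. The main difficulty is W2, because different witnesses give information about different coefficients. It is overcome by a two-level majority vote.

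### 4.1 A family of facets

Put $N=\lfloor D/12\rfloor$ and $J=\lfloor (T-D)/(2D)\rfloor$. *Arm 1* is the sequence of periods $1,\dots,D$. For $1\le j\le J$, *site $j$* consists of two further sequences of $D$ periods:

- *arm 2* is $2jD,\ 2jD-1,\dots,(2j-1)D+1$, running backwards in time;
- *arm 3* is $2jD+1,\dots,(2j+1)D$.

The *positions* on each arm are numbered $1,\dots,D$ in the order listed.

Let $\Pi$ consist of all $p=(j,u_1,u_2,u_3)$ with $1\le j\le J$ and $1\le u_i\le N$. Put $s=D-1-u_1-u_2-u_3$ and $v_i=u_i+s$. Then

$$u_i\le N,\qquad 8N\le D-4N\le s<v_i\le D-3 .\tag{4}$$

The system of $p$ is as follows.

- On arm 1 and on arms 2 and 3 of site $j$, positions $1,\dots,u_i$ of arm $i$ are holes. Positions $u_i+1,\dots,v_i$ form a *main* bucket, and the remaining positions form one more bucket.
- Every other site is cut into three buckets of sizes $D-4N$, $8N$ and $D-4N$, in this order.
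- Every period after the last site is a bucket by itself.

There are $D-1-s$ holes. The three main buckets have size $s$, and no bucket is larger. Hence $\alpha=2$. We denote the function (2) of this system by $S_p$.

EXAMPLE. For $T=36$, $D=12$ and $p=(1,1,1,1)$, the holes are 1, 24 and 25. The main buckets are 2–9, 16–23 and 26–33. The other buckets are 10–12, 13–15 and 34–36.

**Lemma 7** *Every affine function that vanishes on the feasible solutions with $S_p=0$ is a multiple of $S_p$. Hence $S_p\ge0$ defines a facet.*

**Proof.** Let $ax+by-c$ be such a function. Produce at least $D$ units, using some of the holes and one nonempty subinterval of each of two buckets. Put $y_t=1$ exactly in the holes, in the first periods of all buckets, and in the first periods of the two subintervals. Every such solution is feasible and has $S_p=0$.

If two main buckets are full, then any one hole $t$ may be left idle, and $y_t$ may then be set to zero. So $a_t=b_t=0$ for holes.

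Let $B$ be a bucket with first period $i$. Filling two main buckets other than $B$ leaves $y_i$ free, so $b_i=0$. The holes and one main bucket other than $B$ can be combined with any nonempty subinterval of $B$. For $t\in B\setminus\{i\}$, comparing $\{i,\dots,t\}$ with $\{i,\dots,t-1\}$ gives $a_t=0$. Comparing $\{t\}$ with $\{i\}$ then gives $b_t=a_i$.

Thus $ax+by=\sum_B\gamma_Bw(B)$, where $\gamma_B+\gamma_C=c$ whenever $C$ is a main bucket and $B\neq C$. There are three main buckets, so every $\gamma_B$ equals $c/2$. Finally, $S_p$ is positive at the all-ones solution, so the face is proper. □

Fix a program as in Theorem 6. We apply Lemma 1 with $Z$ the set of feasible solutions with $S_p=0$, and with $\zeta$ the all-ones solution. No inequality of the linear relaxation is a multiple of $S_p$. By Lemma 7, all of them are therefore strict at the barycenter $\xi$. For small $\varepsilon>0$, the point $\xi+\varepsilon(\xi-\zeta)$ lies in the relaxation and violates $S_p\ge0$. So for each $p\in\Pi$ we obtain a selection with

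$$G_p=\kappa_pS_p,\qquad\kappa_p>0.$$

### 4.2 The majority vote

In this subsection we fix $R\subseteq\Pi$, a coherent family $(A^q)_{q\in R}$, and $p\in R$. Arms 2 and 3 are those of the site of $p$. A member of $\Pi$ is *local* if it has the same site as $p$, and *remote* otherwise.

We identify $z\in\{1,\dots,D\}^3$ with the vector that produces in the first $z_i$ positions of arm $i$, and has start-ups exactly in period 1 and at position $z_2$ of arm 2. It is feasible if and only if $z_1+z_2+z_3\ge D$. On these vectors, feasible or not, every affine function is *separable*: it is a sum of functions of $z_1$, $z_2$ and $z_3$. With brackets denoting indicators,

$$S_q(z)=\sum_{i=1}^3\big([z_i>u_i(q)]+[z_i>v_i(q)]\big)-2\qquad(q\text{ local}),\tag{5}$$

$$S_q(z)=[z_1>u_1(q)]+[z_1>v_1(q)]+[z_2>4N]+[z_3>4N]-1\qquad(q\text{ remote}).\tag{6}$$

The six parameters $u_i,v_i$ are called *marks*. For a mark $f$ on arm $i$ and an affine function $A$, put

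$$\delta_fA=A(z+e_i)-A(z),\qquad\text{where } z_i=f(p).$$

By separability, the other coordinates of $z$ are irrelevant. We say that $q$ *passes* $f$ if $f(q)>f(p)$, or if $q$ is remote and $f$ is on arm 2 or 3.

**Lemma 8** *The number $\beta_f=\delta_f(A^p-A^q)$ is the same for all $q\in R$ that pass $f$.*

**Proof.** For $t=f(p)$ and $t=f(p)+1$, take the following solutions. Arm 3 is treated symmetrically to arm 2.

| $f$ | $u_1$ | $v_1$ | $u_2$ | $v_2$ |
|---|---|---|---|---|
| $z$ | $(t,D-4N,4N)$ | $(t,1,4N)$ | $(D-4N,t,4N)$ | $(1,t,4N)$ |

By (4)–(6), both solutions are feasible and have $S_q=0$ for every $q$ that passes $f$. By coherence, all these $A^q$ agree at both solutions. □

If no member of $R$ passes $f$, then $\beta_f$ is undefined. We group the marks into three *triples*

$$M_1=(v_1,u_2,u_3),\qquad M_2=(u_1,v_2,u_3),\qquad M_3=(u_1,u_2,v_3).$$

For every triple $M$ and every $q\in\Pi$, the entries of $M(q)$ sum to $D-1$. With $c=M(p)$, each $c+e_i$ is feasible and has $S_p=0$. Coherence therefore gives the following rule, in which $r\in R$ and $f$ is the $i$-th mark of $M$:

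$$S_r(c+e_i)=0\quad\Longrightarrow\quad\delta_f(A^p-A^r)=-(A^p-A^r)(c).\tag{7}$$

A triple *has value* $\theta$ if $\beta_f=\theta$ for at least two of its marks. We say that $p$ *has value* $\theta$ if at least two triples have value $\theta$. Two majorities intersect, so $p$ has at most one value.

For a local $r$, the *pattern* of $r$ on $M$, relative to $p$, is the sign vector of $M(r)-M(p)$. A pattern is *good* if it has exactly one negative entry. It is then a permutation of $(+,+,-)$ or of $(+,-,0)$. In the latter case it is called a *tie*.

We call $r\in R\setminus\{p\}$ a witness of $p$ in $R$ in each of the following two cases.

**(L)** The member $r$ is local, and both of the following hold.

(a) For some $l$ with $u_l(r)\ne u_l(p)$, the patterns of $r$ on both triples containing $u_l$ are good.

(b) Whenever $r$ has a tie on a triple, some local $q\in R$ has the opposite pattern on that triple.

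Here we put $\lambda_{pr}=\delta_{u_l}$, with the first $l$ that satisfies (a).

**(R)** The member $r$ is remote, and $(u_1(r),v_1(r))$ is lexicographically at least $(u_1(p),v_1(p))$. Here we put $\lambda_{pr}=\delta_{u_2}$.

**Lemma 9** *If $r$ is a witness of $p$ in $R$, then $p$ has value $\theta=\lambda_{pr}(A^p-A^r)$.*

**Proof.** Put $E=A^p-A^r$.

*Case L.* Let $M$ be either triple containing $u_l$, and let $c=M(p)$. We show that $M$ has value $\theta$. For $z\in c+\{0,1\}^3$ and local $q$, formulas (4) and (5) show that $S_q(z)=0$ if and only if $z$ exceeds $M(q)$ in exactly one coordinate.

Suppose that entry $i$ of the pattern of $r$ is nonzero. Then $c+e_i$ exceeds $M(r)$ only at the negative entry. By (7), $\delta_fE=-E(c)$ for every mark $f$ of $M$ with a nonzero entry. One of these marks is $u_l$, so $-E(c)=\theta$. In particular, $\beta_f=\theta$ at every positive entry. If there are two positive entries, we are done.

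Otherwise the pattern is a tie, say with $+$ at $i$ and $-$ at $k$. Take a local $q\in R$ with the opposite pattern. The three feasible solutions

$$c+e_i,\qquad c+e_k,\qquad c+e_i+e_k$$

exceed $M(r)$ only in coordinate $k$, and exceed $M(q)$ only in coordinate $i$. So $A^q=A^r$ at all three, and separability gives $A^q(c)=A^r(c)$. Now $q$ passes the $k$-th mark $f$ of $M$, and (7) gives $\beta_f=-(A^p-A^q)(c)=\theta$. Again $M$ has value $\theta$.

*Case R.* Here $r$ passes all marks on arms 2 and 3. Let $c$ be $M_2(p)$ or $M_3(p)$. Since $u_1(r)\ge u_1(p)$, formula (6) gives $S_r(c+e_2)=S_r(c+e_3)=0$. By (7), $M_2$ has value $-E(M_2(p))=\delta_{u_3}E$, and $M_3$ has value $-E(M_3(p))=\delta_{u_2}E=\theta$. It remains to show that these two values are equal.

If $u_1(r)>u_1(p)$, then also $S_r(c+e_1)=0$ for both choices of $c$. Both values then equal $\delta_{u_1}E$.

Otherwise $v_1(r)\ge v_1(p)$. Then $S_r(c+e_2)=S_r(c+e_3)=0$ for $c=M_1(p)$, and (7) gives $\delta_{u_2}E=\delta_{u_3}E$. □

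### 4.3 Existence of witnesses

**Lemma 10** *In every $R\subseteq\Pi$, at most $2^{18}$ members have no witness in $R$.*

**Proof.** There are 18 pairs $(M,\sigma)$ of a triple and a tie. For $p\in R$, let $\Sigma(p)$ be the set of pairs such that some member of $R$ at the site of $p$ has pattern $\sigma$ on $M$ relative to $p$. It suffices to show that, if $p\ne r$ and $\Sigma(p)=\Sigma(r)$, then one of $p,r$ is a witness of the other. For different sites this is immediate from (R). So let the sites be equal.

If $r$ has a tie $\sigma$ on $M$ relative to $p$, then $(M,-\sigma)\in\Sigma(r)=\Sigma(p)$. The same holds with $p$ and $r$ exchanged. Thus condition (b) holds in both directions.

For condition (a), note that every nonzero pattern is good in at least one direction, and that a tie is good in both. If $p$ and $r$ differ in all of $u_1,u_2,u_3$, then all three patterns are nonzero. Two of them are good in the same direction, and these two triples share a mark $u_l$.

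Otherwise $p$ and $r$ agree in some $u_k$ and differ in some $u_l$. The triple containing both marks has a tie. The other triple containing $u_l$ has a nonzero pattern, and we take a direction in which it is good. □

**Proof of Theorem 6.** Condition W1 holds by definition. Lemma 9 and the uniqueness of the value give W2. Lemma 10 gives W3 with $K=2^{18}$. By (4)–(6) we have $\lambda_{pr}(S_p)=1$ and $\lambda_{pr}(S_r)=0$. Hence $\lambda_{pr}(G_p-G_r)=\kappa_p>0$, which is W4. Lemma 2 with $|\Pi|=JN^3$ completes the proof. □

## 5 Separation for the convex hull

One may hope to reach all facets of $P$ by adding coordinates to the nodes of the network. The following theorem shows that no network of polynomial size does so.

**Theorem 11** *Every min-sum program that separates all valid inequalities of $I(T,\lfloor T/3\rfloor)$ has size $2^{\Omega(T/\log T)}$.*

A 0/1-polytope in $\mathbb R^{2T}$ has at most $2^{O(T\log T)}$ facets; see Ziegler [17]. Listing them gives a min-sum program, so the exponent in Theorem 11 is optimal up to a factor $O(\log^2T)$.

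The proof imitates the pairwise adjacency of the vertices of the Boolean quadric polytope (see Padberg [12]), with the complete graph replaced by a sparse one.

### 5.1 A graph with few edge lengths

In a graph on a set of integers, the *length* of an edge $\{a,b\}$ is $|a-b|$. The next lemma combines the expander codes of Tanner [15] and Sipser and Spielman [14] with the random Cayley graphs of Alon and Roichman [1].

**Lemma 12** *For a sequence of integers $n\to\infty$ with bounded consecutive ratios, there are a connected graph $\Gamma$ on $\{1,\dots,n\}$ and a set $\Pi\subseteq\{-1,1\}^n$ with the following properties.*

*(i) The edges of $\Gamma$ have $O(\log n)$ distinct lengths.*

*(ii) $|\Pi|\ge2^{n/6-1}$, and $p_1=1$ for all $p\in\Pi$.*

*(iii) For distinct $p,r\in\Pi$, both $\{a:p_a=r_a\}$ and $\{a:p_a\ne r_a\}$ induce connected subgraphs.*

**Proof.** Let $\eta=1/1000$, let $C$ be a large constant, and for $\mu\ge2$ put $k=\lceil C\log\mu\rceil$. A random choice and Hoeffding's inequality give $g_1,\dots,g_k\in\mathbb Z_\mu$ with $|\sum_j\chi(g_j)|\le\eta k$ for every nontrivial character $\chi$. For $X,Y\subseteq\mathbb Z_\mu$, let $e(X,Y)$ count the pairs $(a,j)$ with $a\in X$ and $a+g_j\in Y$. Fourier expansion and the Cauchy–Schwarz inequality give

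$$\big|\,e(X,Y)-k|X||Y|/\mu\,\big|\le\eta k\sqrt{|X||Y|}.\tag{8}$$

A Hamming ball of radius $k/20$ in $\mathbb F_2^k$ has at most $2^{k/3}$ points. Starting from the all-ones word, we can therefore greedily build a linear code $\mathcal C_0$ of dimension at least $2k/3$ and minimum distance at least $k/20$.

Take two arrays indexed by $\mathbb Z_\mu\times\{1,\dots,k\}$, and number their $n=2\mu k$ cells row by row. The *partner* of cell $(a,j)$ of the first array is cell $(a+g_j,j)$ of the second. Let $\mathcal C$ be the linear code in which partners are equal and all rows belong to $\mathcal C_0$. It contains the all-ones word, and its dimension is at least $\mu k-2\mu k/3=n/6$.

The graph $\Gamma$ joins any two cells in the same row, and it joins partners. It also joins $a$ to $a+g'_j$ modulo $n$, where the $O(\log n)$ residues $g'_j$ satisfy (8) for the modulus $n$. Loops are discarded. This gives (i).

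Let $U$ be a connected component of the support of a nonzero word of $\mathcal C$. It has the same number $e$ of cells in both arrays. Let $X$ and $Y$ be the sets of rows that it meets in the two arrays. Since $U$ contains the whole support within these rows,

$$k\sqrt{|X||Y|}/20\ \le\ e\ \le\ e(X,Y).$$

By (8), $\sqrt{|X||Y|}\ge\mu/40$, so $|U|=2e\ge n/800$. By (8) for the modulus $n$, any two disjoint sets of this size are joined by an edge. Thus every nonzero word of $\mathcal C$ has connected support. In particular, $\Gamma$ is connected.

Let $\Pi$ consist of the sign vectors of the words with first coordinate zero. The sets in (iii) are the supports of the sum of two such words and of its complement. Both are nonzero words of $\mathcal C$. □

### 5.2 Proof of Theorem 11

Take a program of size $m$ as in the theorem. Replace its output by the minimum of that output and the slacks of the linear relaxation. The new program is sound, has size $m+6T+1$, and is negative everywhere outside $P$.

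**Step 1: a face of $P$.** Take $\Gamma$ and $\Pi$ from Lemma 12, and define a graph $\Gamma'$ on $\{1,\dots,3n\}$. For each edge $a<b$ of $\Gamma$, it has the edges

$$\{a,b\},\quad\{a+n,b+n\},\quad\{a,b+n\},\quad\{a+n,b+2n\}.$$

It also has the edges $\{a,a+2n\}$ for $1\le a\le n$. Let $\ell_1,\dots,\ell_\rho\le2n$ be its distinct edge lengths, so that $\rho=O(\log n)$. With $D=\lfloor T/3\rfloor$, choose $n=\Theta(T/\log T)$ such that $5n(\rho+1)\le D$.

We use the vectors $z$ of section 4.2 at site 1. An edge $\{a,a+\ell_k\}$ of $\Gamma'$ gives two feasible solutions

$$z(a,a+\ell_k)=(a,\ 5nk-a,\ D-5nk),$$
$$z(a+\ell_k,a)=(a+\ell_k,\ 5nk-a,\ D-5nk-\ell_k).$$

Let $Z$ be the set of these solutions, and let $Z_i\subseteq\{1,\dots,D-1\}$ be the set of their $i$-th coordinates.

Every vector in $Z_1\times Z_2\times Z_3$ with sum $D$ belongs to $Z$. Indeed, write it as $(c,\,5nk-a,\,D-5nk'-\epsilon\ell_{k'})$ with $\epsilon\in\{0,1\}$. Then $5n(k-k')=a+\epsilon\ell_{k'}-c$, and the right-hand side is less than $5n$ in absolute value. So $k=k'$ and $c=a+\epsilon\ell_k$.

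It follows that $Z$ is exactly the set of feasible solutions satisfying:

- $\sum_t x_t=D$, $x_1=x_{2D}=1$ and $x_D=x_{3D}=0$;
- $y_t=0$, unless $t=1$ or $2D+1-t\in Z_2$;
- $x_t=x_{t-1}+y_t$, unless $t-1\in Z_1$ or $t-1-2D\in Z_3$.

Each of these equations makes a valid inequality tight. Hence the convex hull of $Z$ is a face of $P$.

**Step 2: the selections.** Extend $p\in\Pi$ by $p_{a+n}=-p_a$ and $p_{a+2n}=p_a$. Define

$$S_p(z(c,c'))=\tfrac12\big(p_c-\min\{p_c,p_{c'}\}\big)=[\,p_c=1,\ p_{c'}=-1\,].$$

This is a function of $z_1=c$ plus a function of $z_2$, since $z_2$ determines the edge. Each indicator $[z_i=t]$ is a difference of two production variables. So $S_p$ extends to an affine function.

Let $Z^p$ be the set of zeros of $S_p$ in $Z$, let $\xi$ be its barycenter, and let $\zeta\in Z\setminus Z^p$. For $\varepsilon>0$, the point $\xi+\varepsilon(\xi-\zeta)$ lies in the affine hull of the face and has $S_p<0$. It therefore lies outside $P$. Lemma 1 gives a selection such that $G_p$ vanishes on $Z^p$ and $G_p(\zeta)>0$.

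**Step 3: a linear map.** For an affine function $E$, write $E(c,c')=E(z(c,c'))$. By separability there are functions $f$ and $g$, depending linearly on $E$, such that

$$E(c,c')-E(c',c)=f(c)-f(c')+g(c'-c)$$

for all edges $c<c'$ of $\Gamma'$. Define $\Phi(E)\in\mathbb R^n$ by

$$\Phi_a=f(a)-f(a+n)+g(2n)/2.$$

For an edge $a<b$ of $\Gamma$, put

$$\begin{aligned}
E^{+-}&=E(a,b)+E(b+n,a+n), & E^{++}&=E(a,b+n)+E(b+2n,a+n),\\
E^{-+}&=E(b,a)+E(a+n,b+n), & E^{--}&=E(b+n,a)+E(a+n,b+2n).
\end{aligned}$$

The two solutions occurring in $E^{\sigma\tau}$ lie in $Z^p$ unless $(p_a,p_b)=(\sigma,\tau)$.

The solutions of the edges $\{b,b+2n\}$ lie in every $Z^p$. If $E$ vanishes on them, then $f(b+2n)=f(b)+g(2n)$. Substitution gives $E^{+-}-E^{-+}=\Phi_a-\Phi_b$ and $E^{++}-E^{--}=\Phi_a+\Phi_b$. Equivalently,

$$2(\Phi_a,\Phi_b)=\sum_{\sigma,\tau\in\{-1,1\}}E^{\sigma\tau}\,(\sigma,\tau).\tag{9}$$

First let $E=G_p$. By (9), $(\Phi_a,\Phi_b)$ is a nonnegative multiple of $(p_a,p_b)$ on every edge of $\Gamma$. The multiple is positive on the edge in whose sums $\zeta$ occurs. Since $\Gamma$ is connected,

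$$\Phi(G_p)=\kappa_p\,p,\qquad\kappa_p>0.\tag{10}$$

Next let $E$ vanish on $Z^p\cap Z^r$, where $p\ne r$. By (9), $(\Phi_a,\Phi_b)$ is a linear combination of $(p_a,p_b)$ and $(r_a,r_b)$. If $p$ and $r$ agree at both ends of the edge, or disagree at both ends, then $\Phi_ap_a=\Phi_bp_b$. By Lemma 12(iii), $\Phi_ap_a$ is constant on the set of agreement and on the set of disagreement. Hence

$$\Phi(E)\in\operatorname{span}\{p,r\}.\tag{11}$$

**Step 4: counting.** Any three distinct members of $\Pi$ are linearly independent, because they have first coordinate 1 and no three vertices of a cube are collinear. For $p\ne r$, choose a linear functional on $\mathbb R^n$ with value 1 at $p$ and value 0 at $r$. Let $\lambda_{pr}$ be its composition with $\Phi$. Declare every $r\in R\setminus\{p\}$ a witness of $p$ in $R$.

Conditions W1 and W3 hold with $K=1$, and (10) gives W4. For W2, let $p,q,r$ be distinct indices of a coherent family. Apply $\Phi$ to

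$$(A^p-A^r)-(A^p-A^q)=A^q-A^r.$$

By (11) and linear independence, $p$ has the same coefficient in $\Phi(A^p-A^r)$ and in $\Phi(A^p-A^q)$. This is W2.

Lemma 2 now gives $m+6T+2\ge2^{n/6-1}$, where $n=\Theta(T/\log T)$. □

## 6 Concluding remarks

The lower bounds use no complexity assumption, but they apply only to min-sum programs. In particular, the formulation in [9] allows separation over $P$ in polynomial time by linear programming. Theorem 11 shows that this linear program cannot be replaced by a min-sum recursion of polynomial size. We do not know whether an unrestricted algorithm can find a most violated hole-bucket inequality in $O(T^{3-\varepsilon})$ time. The constants in Theorems 6 and 11 have not been optimized, and both results are of asymptotic interest.

All paths in the network of section 3 have nonnegative length exactly when suitable node potentials exist. Thus all hole-bucket inequalities can be imposed at once with $O(TD^2)$ additional variables and constraints. Theorem 6 does not decide whether the resulting relaxation has a smaller extended formulation.
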